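\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Non-Strict Finsler Lemma for Inertia\\ and Its Minimal Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the real symmetric pencils $M+\alpha N$ that have a member with at most $k$ negative eigenvalues. The case $k=0$ is the non-strict Finsler lemma of Meijer et al. Such a member exists if and only if no restriction of the pencil to a subspace appears in an explicit finite list. Up to congruence, the list has $3,8,17,35,\dots$ entries, and none can be omitted. The largest has size $2k+2$, so feasibility on all smaller subspaces does not suffice. We also determine how far the matrix Finsler lemma extends. It holds for every solvable quadratic matrix equation, unless the quadratic coefficient vanishes and the linear one has rank one, in which case it fails. We prove a corresponding classification for inertia bounds. As applications, we obtain a non-strict projection lemma with an orthogonal unknown, and a matrix S-lemma that assumes only feasibility and one positive eigenvalue.
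\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} non-strict form of Finsler's lemma~\cite{Finsler} was settled for arbitrary real symmetric matrices by Meijer \emph{et al.} Their result reads as follows (notation is collected at the end of this section).

\begin{lemma}[{\cite[Thm.~1]{NSFL}}]\label{lem:nsfl}
For $M,N\in\mathbb{S}^d$, the first of the following statements is equivalent to the other two taken together:
\begin{enumerate}[label=(NS\arabic*),leftmargin=*]
\item $M+\alpha N\succcurlyeq0$ for some $\alpha\in\mathbb{R}$;
\item $x^\top Nx=0$ implies $x^\top Mx\geqslant0$;
\item $Nx=0$ and $x^\top Mx=0$ imply $Mx=0$.
\end{enumerate}
\end{lemma}

The need for the coupling condition (NS3) is shown in~\cite{NSFL} by a $2\times2$ example. Lemma~\ref{lem:nsfl} is then used there to extend the matrix Finsler lemma of data-driven control~\cite{vWC}, under four assumptions on $M$ and $N$.

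We ask how far these two results can be taken. First, we allow $M+\alpha N$ to have $k$ negative eigenvalues. This means that the inequality in (NS1) holds once $k$ suitable linear constraints are imposed. Second, we remove the assumptions from the matrix version. The two questions are linked: for the largest relevant $k$, the matrix version decides whether a quadratic matrix equation has \emph{some} solution that satisfies a given strict matrix inequality.

The natural analogue of (NS2) is that $M$ is not negative definite on any $(k+1)$-dimensional subspace on which the form $N$ vanishes. Already for $k=1$, no condition like (NS3) can complete it.

\begin{example}\label{ex:three}
Define $M_+$, $M_-$ and $N$ by
\[
M_\pm+\alpha N=\begin{bmatrix}0&\alpha&-1\\ \alpha&\pm1&0\\-1&0&0\end{bmatrix}.
\]
The determinant is $\mp1$, so the inertia does not depend on $\alpha$. There is one negative eigenvalue for $M_+$ and there are two for $M_-$. The form $x^\top Nx=2x_1x_2$ vanishes on exactly two planes. Both contain $e_3$, so neither $M_+$ nor $M_-$ is negative definite on them. Moreover, $M_+x=M_-x$ for all $x\in\ker N$. Hence no condition on $N$ and the action of $M$ on $\ker N$ separates the two cases.
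\end{example}

Our first main result identifies, for every $k$, all minimal pairs $(M,N)$ for which the multiplier does not exist. For $k=0$ they are the obstruction to (NS2) and, up to congruence and the sign of $N$, the example in~\cite{NSFL}. In general their size reaches $2k+2$, and their number grows faster than any polynomial in $k$.

Our second main result gives the largest number of negative eigenvalues of a quadratic matrix function on the solution set of a solvable quadratic matrix equation. It also lists the equations for which this formula fails. In particular, the four assumptions of the matrix Finsler lemma can be replaced by solvability, with exactly one family of exceptions.

Section~\ref{sec:existing} reviews earlier work. The two theorems are stated and discussed in Section~\ref{sec:main} and applied in Section~\ref{sec:app}. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

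{\bf Notation.} All matrices are real, and $\mathbb{S}^d$ is the set of symmetric $d\times d$ matrices. For $S\in\mathbb{S}^d$, $\nu(S)$ is the number of negative eigenvalues and $\lambda_j(S)$ is the $j$th smallest eigenvalue, both counted with multiplicity. The columns of $S_\perp$ form a basis of $\ker S$. We write $e_i$ for unit vectors and $\oplus$ for block-diagonal sums. The empty matrix has $\nu=0$ and determinant $1$.

We identify the pair $(M,N)$ with the pencil $M+\alpha N$. A \emph{compression} of it is a pair $(T^\top MT,T^\top NT)$, where $T$ has full column rank. It is \emph{congruent} to $(M,N)$ if $T$ is square, and \emph{proper} otherwise. A subspace is \emph{neutral} if $x^\top Nx=0$ on it, and \emph{negative} if $M$ is negative definite on it. For $S\in\mathbb{S}^{n+m}$ and $Z\in\mathbb{R}^{m\times n}$, with $n,m\geqslant1$, we write
\[
S[Z]=\begin{bmatrix}I\\Z\end{bmatrix}^\top
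\begin{bmatrix}S_{11}&S_{12}\\S_{12}^\top&S_{22}\end{bmatrix}
\begin{bmatrix}I\\Z\end{bmatrix}\in\mathbb{S}^n .
\]

\section{Existing results}\label{sec:existing}
\subsection{Pencils}
Lemma~\ref{lem:nsfl} unifies two earlier results. For indefinite $N$, (NS2) alone implies (NS1)~\cite{More}. For semidefinite $N$, the additional condition found in~\cite{AW} is
\begin{equation}\label{eq:AW}
\ker N_\perp^\top MN_\perp=\ker MN_\perp .
\end{equation}

For subspaces of higher dimension, the closest result we know is that of Li and Sze~\cite{LiSze}. They showed that two complex Hermitian forms vanish on a common $j$-dimensional subspace if and only if every real combination of them has at least $j$ non-negative eigenvalues. Both conditions are closed, and no coupling condition arises.

We use the following special case of the classical canonical form of symmetric pencils. Let $F_s,G_s\in\mathbb{S}^s$ be the $0/1$ matrices with
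\[
(F_s)_{ij}=1\iff i+j=s+1,\quad (G_s)_{ij}=1\iff i+j=s .
\]

\begin{lemma}[{see \cite[Sec.~9]{LR}}]\label{lem:canon}
If $\det(M+\alpha N)$ is a non-zero constant, then $M+\alpha N$ is congruent to $\bigoplus_i\epsilon_i(F_{s_i}+\alpha G_{s_i})$ with $\epsilon_i\in\{1,-1\}$. The pairs $(s_i,\epsilon_i)$ are unique up to their order.
\end{lemma}

\subsection{Quadratic matrix equations}
The matrix Finsler lemma was introduced in~\cite{vWC} and refined in~\cite[Thm.~4.8]{vWCET}. The most general version known to us is the following.

\begin{lemma}[{\cite[Lem.~5]{NSFL}}]\label{lem:mfl}
Let $M,N\in\mathbb{S}^{n+m}$ satisfy $M_{22}\preccurlyeq0$, $N_{22}\preccurlyeq0$, $\im N_{12}^\top\subset\im N_{22}$ and $N_{11}=N_{12}N_{22}^+N_{12}^\top$, where $N_{22}^+$ is the pseudoinverse. Then (NS1) is equivalent to (NS3) together with
\begin{enumerate}[label=(M\arabic*),start=2,leftmargin=*]
\item $M[Z]\succcurlyeq0$ whenever $N[Z]=0$.
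\end{enumerate}
\end{lemma}

These assumptions force $N\preccurlyeq0$, and $N[Z]=0$ then reduces to the linear equation $N_{12}^\top+N_{22}Z=0$. For $n=1$, indefinite $N$ is covered by the S-lemma with equality of Xia, Wang and Sheu~\cite{XWS}, who found that affine constraints are exceptional. Extremal inertias of quadratic matrix functions of an unconstrained variable are studied in~\cite{Tian}.

\section{Main results}\label{sec:main}
\subsection{A non-strict Finsler lemma for inertia}
For an integer $k\geqslant0$, let $\mathcal{F}_k$ be the finite set of pairs
\begin{equation}\label{eq:list}
\Big(-\bigoplus_i F_{s_i},\ \sigma\bigoplus_i G_{s_i}\Big),\qquad
\sum_i\Big\lceil\frac{s_i}{2}\Big\rceil=k+1,
\end{equation}
where the $s_i$ are positive integers and $\sigma\in\{1,-1\}$. The sign $\sigma$ is common to all blocks. Let $\pi(j)$ be the number of partitions of $j$, with $\pi(0)=1$.

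\begin{theorem}\label{thm:list}
Let $M,N\in\mathbb{S}^d$ and $k\geqslant0$. The following statements are equivalent:
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item $\nu(M+\alpha N)\leqslant k$ for some $\alpha\in\mathbb{R}$;
\item no compression of $(M,N)$ belongs to $\mathcal{F}_k$.
\end{enumerate}
Every member of $\mathcal{F}_k$ violates (K1), whereas all of its proper compressions satisfy (K1). The number of congruence classes in $\mathcal{F}_k$ is
\begin{equation}\label{eq:count}
\pi(k+1)+2\sum_{j=1}^{k+1}\pi(j)\,\pi(k+1-j).
\end{equation}
\end{theorem}

By the minimality statement, any family that can replace $\mathcal{F}_k$ in (K2) contains a congruent copy of every member of $\mathcal{F}_k$. Thus \eqref{eq:count} is a lower bound for every criterion of this type. It is not a bound on the cost of checking (K1) numerically. Theorem~\ref{thm:list} also gives two sharp exponents and sizes that do not depend on $d$.

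\begin{corollary}\label{cor:sharp}
Suppose that $(M,N)$ violates (K1). Then some compression of size at most $2k+2$ violates (K1), and there is $c>0$, depending on $M$ and $N$, such that
\begin{equation}\label{eq:rate}
\lambda_{k+1}(M+\alpha N)\leqslant-c\,(1+|\alpha|)^{-(2k+1)}\quad\text{for all }\alpha\in\mathbb{R}.
\end{equation}
For the pair $(-F_{2k+2},G_{2k+2})$, neither $2k+2$ nor $2k+1$ can be replaced by a smaller number.
\end{corollary}

\subsection{The matrix Finsler lemma and its exceptions}
Let $\iota(M,N)$ be the largest dimension of a subspace that is both neutral and negative, and define
\begin{align*}
\kappa(M,N)&=\min_{\alpha\in\mathbb{R}}\nu(M+\alpha N),\\
\omega(M,N)&=\nu(N_\perp^\top MN_\perp)+\min\{\nu(N),\nu(-N)\}.
\end{align*}
We omit the arguments when they are clear. Condition (NS2) says $\iota=0$, and (K1) says $\kappa\leqslant k$. The three numbers are related by the following real, one-sided relative of the theorem of Li and Sze.

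\begin{proposition}\label{prop:iota}
For all $M,N\in\mathbb{S}^d$, we have $\iota=\min\{\kappa,\omega\}$. If \eqref{eq:AW} holds, and in particular if $N$ is non-singular, then $\iota=\kappa$.
\end{proposition}

The solutions of $N[Z]=0$ correspond to those neutral subspaces that are graphs. The next theorem states when graphs alone detect $\iota$.

\begin{theorem}\label{thm:matrix}
Let $N\in\mathbb{S}^{n+m}$ be such that $N[Z]=0$ has a solution, and let $0\leqslant k<n$. For $M\in\mathbb{S}^{n+m}$, consider the statements
\begin{enumerate}[label=(Z\arabic*),leftmargin=*]
\item $\nu(M[Z])\leqslant k$ whenever $N[Z]=0$;
\item $\kappa(M,N)\leqslant k$ or $\omega(M,N)\leqslant k$.
\end{enumerate}
Then (Z2) implies (Z1). The converse fails for some $M$ if and only if
\begin{equation}\label{eq:exc}
N_{22}=0\quad\text{and}\quad 1\leqslant\rank N_{12}\leqslant k+1 .
\end{equation}
In particular, if $N_{22}\neq0$, then, for every $M$,
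\begin{equation}\label{eq:formula}
\max_{N[Z]=0}\nu(M[Z])=\min\{n,\kappa,\omega\}.
\end{equation}
\end{theorem}

The case $k=0$ shows how far Lemma~\ref{lem:mfl} can be improved.

\begin{corollary}\label{cor:mfl}
Let $N\in\mathbb{S}^{n+m}$ be such that $N[Z]=0$ has a solution. If $N_{22}=0$ and $\rank N_{12}=1$, then some $M$ satisfies (M2) and (NS3) but not (NS1). In all other cases, for every $M$, (NS1) is equivalent to (M2) together with (NS3), and (NS3) can be dropped if $N$ is indefinite.
\end{corollary}

\subsection{Discussion}
We first recover the sufficiency part of Lemma~\ref{lem:nsfl} from Theorem~\ref{thm:list}. The set $\mathcal{F}_0$ consists of $(-1,0)$ and $(-F_2,\pm G_2)$. The pair $(-F_2,G_2)$ is congruent to \cite[Ex.~1]{NSFL}. A compression to $(-1,0)$ is a violation of (NS2). Suppose that (NS2) holds and that $T=[\,y\ \ x\,]$ compresses $(M,N)$ to $(-F_2,\pm G_2)$. Then
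\[
x^\top Mx=x^\top Nx=y^\top Nx=0,\qquad y^\top Mx=-1 .
\]
Thus $x$ minimizes $\xi^\top M\xi$ subject to $\xi^\top N\xi=0$. If $Nx\ne0$, Lagrange's rule makes $Mx$ a multiple of $Nx$, which contradicts these equations. Hence $Nx=0$, and (NS3) fails.

For $k\geqslant1$, condition \eqref{eq:AW} still closes the gap between $\iota$ and $\kappa$, by Proposition~\ref{prop:iota}. However, the pair $(M_+,N)$ in Example~\ref{ex:three} shows that it is no longer necessary for (K1). The pair $(M_-,N)=(-F_3,G_3)$ shows that indefiniteness of $N$ no longer closes the gap.

Corollary~\ref{cor:mfl} contains Lemma~\ref{lem:mfl}. Under the assumptions of that lemma, $Z=-N_{22}^+N_{12}^\top$ is a solution, and $N_{22}=0$ implies $N_{12}=0$. In particular, the assumption $M_{22}\preccurlyeq0$ is superfluous. For $n=1$, the exception is the affine case of~\cite{XWS}. For larger $n$, it depends on $k$ whether a linear equation is exceptional.

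\begin{example}
Let $n=m=2$ and $N[Z]=Z+Z^\top$. By Corollary~\ref{cor:mfl}, $M[Z]\succcurlyeq0$ for all skew-symmetric $Z$ if and only if (NS1) holds. Now let $M=\diag(0,-1,-1,0)$. Then $M[Z]=\diag(0,-1-Z_{12}^2)$ for skew-symmetric $Z$, so (Z1) holds with $k=1$. But $e_2$ and $e_3$ span a neutral negative plane, so (Z2) fails with $k=1$.
\end{example}

\section{Applications}\label{sec:app}
\subsection{Orthogonal solutions in the non-strict projection lemma}
The non-strict projection lemma~\cite{NSPL} concerns the inequality
\begin{equation}\label{eq:proj}
Q+U^\top XV+V^\top X^\top U\succcurlyeq0
\end{equation}
in an unstructured unknown $X$. Structured solutions are obtained in~\cite{NSFL} when $U$ or $V$ is the identity. Formula \eqref{eq:formula} handles a different, non-convex structure without that restriction.

\begin{corollary}\label{cor:proj}
Let $Q\in\mathbb{S}^n$, $U,V\in\mathbb{R}^{m\times n}$ and $R_\alpha=\alpha V^\top V+\alpha^{-1}U^\top U$. An orthogonal $X\in\mathbb{R}^{m\times m}$ satisfying \eqref{eq:proj} exists if and only if
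\begin{equation}\label{eq:projcond}
Q+R_\alpha\succcurlyeq0\quad\text{and}\quad\nu(Q-R_\alpha)\leqslant m\quad\text{for all }\alpha>0 .
\end{equation}
\end{corollary}

Necessity is a completion of squares, as in Petersen's lemma~\cite{Petersen}. Sufficiency uses Theorem~\ref{thm:matrix} with $k=n-1$.

\subsection{A matrix S-lemma}
A slack variable turns a quadratic matrix inequality into an equation that is never exceptional.

\begin{corollary}\label{cor:S}
Let $M,N\in\mathbb{S}^{n+m}$. Suppose that $N[Z]\succcurlyeq0$ for some $Z$ and that $N$ has a positive eigenvalue. Then $M[Z]\succcurlyeq0$ for all $Z$ with $N[Z]\succcurlyeq0$ if and only if $M-\alpha N\succcurlyeq0$ for some $\alpha\geqslant0$.
\end{corollary}

The version in~\cite{vWCM} requires $N[Z]\succ0$ for some $Z$. The one in~\cite[Thm.~4.7]{vWCET} requires $N_{22}\preccurlyeq0$ and $\ker N_{22}\subset\ker N_{12}$ in addition to our assumptions. For the strict conclusion $M[Z]\succ0$, Kaminaga and Sasahara~\cite[Thm.~3.6]{KS} assume only feasibility for $N$, but they need $M_{22}\preccurlyeq0$ and $\ker M_{22}\subset\ker M_{12}$.

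\section{Conclusions}\label{sec:concl}
The example behind the coupling condition of the non-strict Finsler lemma is the first member of an explicit family. This family describes, without redundancy, all obstructions to a multiplier that leaves at most $k$ negative eigenvalues. The matrix Finsler lemma and its inertia version hold for all solvable equations except the linear ones in \eqref{eq:exc}. Formula \eqref{eq:formula} decides whether some solution satisfies $M[Z]\prec0$. We have not treated the corresponding question for $M[Z]\preccurlyeq0$ on unbounded solution sets.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:iota}}
{\bf Upper bound:} Let $L$ be neutral and negative. Every $M+\alpha N$ is negative definite on $L$, so $\dim L\leqslant\kappa$. Write $L=(L\cap\ker N)\oplus L'$. The first summand has dimension at most $\nu(N_\perp^\top MN_\perp)$. A neutral vector in the span of the eigenvectors of $N$ with non-negative eigenvalues lies in $\ker N$. Hence $L'$ meets this span trivially, and $\dim L'\leqslant\nu(N)$. Likewise, $\dim L'\leqslant\nu(-N)$. Thus $\dim L\leqslant\omega$.

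{\bf Lower bound:} Let $j=\min\{\kappa,\omega\}$ and assume $j\geqslant1$. In the spirit of~\cite{LiSze}, we perturb the pencil and split it into small blocks.

\emph{Step 1: $\kappa(M',N)\geqslant j$ for all $M'$ near $M$.} Let $K\subset\ker N$ be a negative subspace of dimension $\nu(N_\perp^\top MN_\perp)$. Let $S$ be the sum of $K$ and the eigenspaces of $N$ with negative eigenvalues, so that $\dim S\geqslant j$. On $S$, the form $N$ is negative semidefinite with kernel $K$. A Schur complement shows that $M+\alpha_+N$ is negative definite on $S$ for some $\alpha_+>0$. The same then holds for $M'+\alpha N$, for all $\alpha\geqslant\alpha_+$ and all $M'$ in a fixed neighbourhood of $M$. Applying this argument to $-N$ covers all $\alpha\leqslant\alpha_-$ for some $\alpha_-<0$. On $[\alpha_-,\alpha_+]$, the continuous function $\lambda_j(M+\alpha N)$ is negative, hence bounded away from zero. This proves the claim.

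\emph{Step 2: splitting.} The polynomial $\det(M'+\alpha N)$ has degree at most $r=\rank N$. Its coefficient of $\alpha^r$ is a non-zero multiple of $\det N_\perp^\top M'N_\perp$. This coefficient and the discriminant are polynomials in $M'$. Neither vanishes identically, as one sees by taking $M'$ diagonal in an eigenbasis of $N$. We can therefore choose $M'\succ M$ such that $\kappa(M',N)\geqslant j$, $N_\perp^\top M'N_\perp$ is non-singular, and all roots are simple.

Now $\mathbb{R}^d$ is the direct sum of $\ker N$ and its $M'$-orthogonal complement, on which $N$ is non-singular. Eigenvectors of the pencil for distinct roots are orthogonal for both bilinear forms. Grouping conjugate roots, we find that $M'+\alpha N$ is congruent to a direct sum of constants, scalars $a+\alpha$, scalars $b-\alpha$, and $2\times2$ blocks with two non-real roots.

In a $2\times2$ block, $N$ is indefinite, since otherwise the roots would be real. In a suitable basis, the block is therefore
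\[
\begin{bmatrix}u&v+\alpha\\v+\alpha&w\end{bmatrix},\qquad uw<0 .
\]
It has exactly one negative eigenvalue for every $\alpha$, and one of its two basis vectors is neutral and $M'$-negative. Each negative constant also contributes one negative eigenvalue and one such vector. Let $\ell_0$ be the number of blocks of these two kinds, and put $\ell=\max\{j-\ell_0,0\}$.

\emph{Step 3: pairing.} Order the non-constant scalar blocks so that $a_1\leqslant a_2\leqslant\cdots$ and $b_1\leqslant b_2\leqslant\cdots$, with basis vectors $f_i$ and $g_i$. For every $\alpha$, at least $\ell$ of the numbers $a_i+\alpha$ and $b_i-\alpha$ are negative. Letting $\alpha\to\pm\infty$ shows that each list has at least $\ell$ entries. For $1\leqslant i\leqslant\ell$ and $\alpha=-a_i$, at most $i-1$ numbers of the first list are negative. Hence $b_{\ell+1-i}+a_i<0$, so $f_i+g_{\ell+1-i}$ is neutral and $M'$-negative.

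We have found $\ell_0+\ell\geqslant j$ such vectors, supported on disjoint sets of blocks. Their span is neutral and $M'$-negative. Since $M\prec M'$, it is negative, and so $\iota\geqslant j$.

{\bf The case \eqref{eq:AW}:} Here $M$ is non-degenerate on any complement of $\ker M\cap\ker N$ in $\ker N$. The pencil is thus congruent to $0\oplus M_1\oplus(M_2+\alpha N_2)$, where $\nu(M_1)=\nu(N_\perp^\top MN_\perp)$ and $N_2$ is non-singular. For large $\pm\alpha$, it has $\nu(M_1)+\nu(\pm N)$ negative eigenvalues. Hence $\kappa\leqslant\omega$.\hfill\qed

\subsection{Two auxiliary lemmas}
We use a standard identity for bordered matrices, cf.~\cite{CC}:
\begin{equation}\label{eq:border}
B=\begin{bmatrix}P&b&0\\b^\top&a&1\\0&1&0\end{bmatrix}
\ \Longrightarrow\
\begin{cases}\nu(B)=\nu(P)+1,\\ \det B=-\det P.\end{cases}
\end{equation}
Indeed, adding multiples of the last row and column to the others turns $B$ into $P\oplus F_2$.

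\begin{lemma}\label{lem:hyper}
Let $P\in\mathbb{S}^d$ be non-singular, let $h\ne0$, and let the columns of $H$ be a basis of $\ker h^\top$. Then $\nu(H^\top PH)=\nu(P)$ if $h^\top P^{-1}h>0$, and $\nu(H^\top PH)=\nu(P)-1$ otherwise.
\end{lemma}
\begin{proof}
Complete $H$ by a vector $y$ with $h^\top y=1$. By \eqref{eq:border}, the matrix $\left[\begin{smallmatrix}P&h\\h^\top&0\end{smallmatrix}\right]$ has $\nu(H^\top PH)+1$ negative eigenvalues. By the Schur complement, this number equals $\nu(P)+\nu(-h^\top P^{-1}h)$.
\end{proof}

Call a pencil \emph{unimodular} if its determinant is a non-zero constant. Its inertia then does not depend on $\alpha$.

\begin{lemma}\label{lem:uni}
If $0\leqslant j\leqslant\kappa(M,N)$, then $(M,N)$ has a unimodular compression with exactly $j$ negative eigenvalues.
\end{lemma}
\begin{proof}
We use induction on the size $d$. For $j=0$, take the empty compression; this also covers $d=0$. Let $j\geqslant1$. If $N$ is non-singular, Proposition~\ref{prop:iota} gives a neutral negative subspace of dimension $j$, and we compress to it. Otherwise, choose a basis whose last vector lies in $\ker N$. Then
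\[
M+\alpha N=\begin{bmatrix}P(\alpha)&h\\h^\top&c\end{bmatrix},
\]
where $h$ and $c$ do not depend on $\alpha$. If $c\neq0$, a constant congruence makes $h=0$. Three cases remain.

If $h=0$ and $c\geqslant0$, apply the induction hypothesis to $P$ and $j$.

If $h=0$ and $c<0$, apply it to $P$ and $j-1$, and adjoin the last basis vector.

If $h\neq0$ and $c=0$, a change of basis gives $h=e_{d-1}$. The pencil then has the form \eqref{eq:border}, with a leading pencil $P_1(\alpha)$ of size $d-2$. Hence $\nu(P_1(\alpha))\geqslant j-1$ for all $\alpha$. Apply the induction hypothesis to $P_1$ and $j-1$, and adjoin the last two basis vectors. The result again has the form \eqref{eq:border}, so it is unimodular with $j$ negative eigenvalues.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}
The pencil $F_s+\alpha G_s$ is unimodular, and $\nu(-F_s)=\lceil s/2\rceil$. Direct multiplication shows that
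\begin{equation}\label{eq:inv}
\big((F_s+\alpha G_s)^{-1}\big)_{ij}=
\begin{cases}(-\alpha)^{i+j-s-1},& i+j\geqslant s+1,\\0,&\text{otherwise.}\end{cases}
\end{equation}
For $D=\diag(1,-1,1,\dots)$, we have
\begin{equation}\label{eq:sign}
DF_sD=(-1)^{s+1}F_s,\qquad DG_sD=(-1)^sG_s .
\end{equation}

{\bf Necessity:} Each member of $\mathcal{F}_k$ is unimodular with $k+1$ negative eigenvalues, so it violates (K1). A compression cannot increase $\nu$. Hence (K1) implies (K2).

{\bf Sufficiency:} Suppose that (K1) fails. Among the compressions that violate (K1), let $P(\alpha)$ be one of least size. By Lemma~\ref{lem:uni}, $P$ has a unimodular compression with $k+1$ negative eigenvalues. This compression violates (K1), so it is not proper. Thus $P$ itself is unimodular with $k+1$ negative eigenvalues. By Lemma~\ref{lem:canon}, we may assume that
\[
P(\alpha)=\bigoplus_i\epsilon_i(F_{s_i}+\alpha G_{s_i}).
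\]
By minimality and Lemma~\ref{lem:hyper}, no vector $h$ satisfies $h^\top P(\alpha)^{-1}h>0$ for all $\alpha$. We test two vectors, using \eqref{eq:inv}.

In a block of odd size $s$ and sign $\epsilon$, the vector $e_{(s+1)/2}$ gives the constant value $\epsilon$. Hence all odd blocks have sign $-1$.

In a block of even size $s$ and sign $\epsilon$, the vector $\epsilon e_{s/2}+e_{s/2+1}$ gives the value $2-\epsilon\alpha$. If two even blocks had opposite signs, the sum of their two vectors would give the constant value $4$. Hence all even blocks have the same sign $\sigma$. If there are no even blocks, choose $\sigma$ arbitrarily.

By \eqref{eq:sign}, every block is now congruent to $(-F_{s_i},\sigma G_{s_i})$. Counting negative eigenvalues gives $\sum_i\lceil s_i/2\rceil=k+1$. Thus (K2) fails.

{\bf Minimality:} Let $P(\alpha)$ be the pencil of a pair \eqref{eq:list}. Replacing $\alpha$ by $-\alpha$ if necessary, assume $\sigma=1$. Every proper compression factors through a hyperplane, so it suffices to consider $\ker h^\top$ with $h\neq0$. Let $g$ be the part of $h$ in a block of size $s$. By \eqref{eq:inv}, this block contributes
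\[
-\sum_{i+j\geqslant s+1}g_ig_j\,\alpha^{i+j-s-1}
\]
to $h^\top P(\alpha)^{-1}h$. If $g\neq0$, let $t$ be the largest index with $g_t\neq0$. The contribution vanishes if $2t\leqslant s$, and otherwise has the leading term $-g_t^2\alpha^{2t-s-1}$. Hence $h^\top P(\alpha)^{-1}h\leqslant0$ for large $\alpha$. By Lemma~\ref{lem:hyper}, the compression then has $k$ negative eigenvalues.

{\bf Counting:} By \eqref{eq:sign}, the canonical form of \eqref{eq:list} has sign $-1$ on its odd blocks and sign $\sigma$ on its even blocks. By Lemma~\ref{lem:canon}, the congruence classes are therefore distinguished by the block sizes and, if an even size occurs, by $\sigma$. The numbers $s_i/2$ for even $s_i$ form a partition of some $j\in\{0,\dots,k+1\}$. The numbers $(s_i+1)/2$ for odd $s_i$ form a partition of $k+1-j$. This gives \eqref{eq:count}.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
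By Theorem~\ref{thm:list}, some $P(\alpha)=T^\top(M+\alpha N)T$ belongs to $\mathcal{F}_k$. Its size is $\sum_is_i\leqslant2k+2$. By \eqref{eq:inv}, $\|P(\alpha)^{-1}\|\leqslant C(1+|\alpha|)^{2k+1}$ in the spectral norm, for some $C>0$. Let $\xi$ lie in the $(k+1)$-dimensional negative spectral subspace of $P(\alpha)$, and let $x=T\xi$. Then
\[
x^\top(M+\alpha N)x\leqslant-\frac{\|\xi\|^2}{\|P(\alpha)^{-1}\|}\leqslant-\frac{\|x\|^2}{\|T\|^2\,\|P(\alpha)^{-1}\|}.
\]
The min-max principle gives \eqref{eq:rate}.

Now let $P(\alpha)=-F_{2k+2}+\alpha G_{2k+2}$. All of its proper compressions satisfy (K1), so the size bound is sharp. The last diagonal entry of $P(\alpha)^{-1}$ is $-\alpha^{2k+1}$. For $\alpha>0$, it follows that
\[
\lambda_{k+1}(P(\alpha))=1/\lambda_1(P(\alpha)^{-1})\geqslant-\alpha^{-(2k+1)} .
\]
Hence the exponent is sharp as well.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:matrix}}
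By Proposition~\ref{prop:iota}, (Z2) means $\iota\leqslant k$. If $N[Z]=0$, then the graph of $Z$ is neutral, so $\nu(M[Z])\leqslant\iota$. Hence (Z2) implies (Z1). For the rest of the proof, fix a solution $Z_0$.

If $N_{22}=0$, we use the following normal form. For non-singular $S_1$ and $S_2$, the matrix $S=\left[\begin{smallmatrix}S_1&0\\Z_0S_1&S_2\end{smallmatrix}\right]$ satisfies
\[
(S^\top NS)[Z]=S_1^\top N[Z_0+S_2ZS_1^{-1}]\,S_1,
\]
and likewise for $M$. This congruence therefore preserves (Z1) and (Z2). With $r=\rank N_{12}$, a suitable choice of $S_1$ and $S_2$ turns the form $N$ into
\begin{equation}\label{eq:normal}
2(x_1y_1+\dots+x_ry_r),\qquad x\in\mathbb{R}^n,\ y\in\mathbb{R}^m .
\end{equation}
In particular, $N_{22}=0$ implies $\nu(N)=\nu(-N)=r$.

{\bf The converse fails under \eqref{eq:exc}:} In the coordinates \eqref{eq:normal}, let $M$ be the matrix of
\begin{equation}\label{eq:counter}
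-y_1^2-\sum_{i=2}^{k+1}x_i^2 .
\end{equation}
The coordinate subspace of $y_1,x_2,\dots,x_{k+1}$ is neutral and negative, so (Z2) fails. On the other hand, $N[Z]=0$ forces the entry $Z_{1j}$ to vanish for $j=1$ and for $j>r$. Thus $(Zx)_1$ depends only on $x_2,\dots,x_r$. Since $r\leqslant k+1$, the form $x^\top M[Z]x$ depends only on $x_2,\dots,x_{k+1}$. Hence (Z1) holds.

{\bf The converse holds otherwise:} Suppose that \eqref{eq:exc} and (Z2) both fail, and let $L$ be a neutral negative subspace of dimension $k+1$. We construct a solution $Z$ with $\nu(M[Z])\geqslant k+1$.

\emph{Step 1: maximal neutral subspaces.} We recall their classical parametrization. Replacing $N$ by $-N$ if necessary, assume $p=\nu(-N)\leqslant q=\nu(N)$. Write $N=A^\top A-B^\top B$, where $A$ has $p$ rows, $B$ has $q$ rows, and all these rows are independent. Complete them to a basis by the rows of $C$. For $\Theta$ in
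\[
\mathcal{O}=\{\Theta\in\mathbb{R}^{q\times p}\mid\Theta^\top\Theta=I\},
\]
define
\[
T_\Theta=\begin{bmatrix}A\\B\\C\end{bmatrix}^{-1}\begin{bmatrix}I&0\\\Theta&0\\0&I\end{bmatrix},\quad
L_\Theta=\im T_\Theta=\ker(B-\Theta A).
\]
All $L_\Theta$ are neutral, have the same dimension, and satisfy $AL_\Theta=\mathbb{R}^p$.

Every neutral subspace $L'$ lies in some $L_\Theta$. Indeed, $\|Ax\|=\|Bx\|$ on $L'$, so $Ax\mapsto Bx$ is a well-defined isometry on $AL'$, and it extends to $\mathbb{R}^p$. If $p=q$ and $\dim L'<p$, the extension can be given either determinant, by composing it with a reflection that fixes $AL'$.

The set $\mathcal{O}$ is a real-analytic manifold. It is connected if $p<q$ or $p=0$. If $p=q\geqslant1$, it has two components, distinguished by $\det\Theta$.

\emph{Step 2: admissible points.} Let $E=[\,I_n\ \ 0\,]$, and call $\Theta$ \emph{admissible} if $EL_\Theta=\mathbb{R}^n$. This means that the polynomial $\det(ET_\Theta T_\Theta^\top E^\top)$ is non-zero at $\Theta$. By the identity theorem, admissible points are dense in every component of $\mathcal{O}$ that contains one. The graph of $Z_0$ lies in some $L_{\Theta_0}$, and this $\Theta_0$ is admissible.

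\emph{Step 3: $L\subset L_\Theta$ for some limit $\Theta$ of admissible points.} This is clear if $\mathcal{O}$ is connected, so let $p=q\geqslant1$. If $N_{22}=0$, then $p=r>k+1$, because \eqref{eq:exc} fails. By Step~1, we can then choose $\Theta$ in the component of $\Theta_0$.

If $N_{22}\neq0$, we show that both components contain admissible points. Choose $w\in\ker E$ with $w^\top Nw\neq0$, and let
\[
W=I-2\,\frac{ww^\top N}{w^\top Nw}.
\]
Then $W^2=I$, $W^\top NW=N$ and $EW=E$. Thus $WL_{\Theta_0}$ is neutral, and comparing dimensions gives $WL_{\Theta_0}=L_{\Theta_1}$ with $\Theta_1$ admissible. For $x\in L_{\Theta_0}$, we have
\[
w^\top Nx=v^\top Ax,\qquad v=Aw-\Theta_0^\top Bw .
\]
Here $v\ne0$, since $\Theta_0$ is orthogonal and $\|Aw\|\neq\|Bw\|$.

If $v^\top Ax=0$, then $Wx=x$. Hence $\Theta_1$ and $\Theta_0$ agree on the hyperplane $\ker v^\top$. If $v^\top Ax\neq0$, then $Wx\notin L_{\Theta_0}$, because $w\notin L_{\Theta_0}$. Hence $\Theta_1\ne\Theta_0$. It follows that $\Theta_0^\top\Theta_1$ is a reflection, and $\det\Theta_1=-\det\Theta_0$.

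\emph{Step 4: constructing $Z$.} For $\Theta$ as in Step~3, we have $\nu(T_\Theta^\top MT_\Theta)\geqslant k+1$. This inequality persists at a nearby admissible point $\Theta'$. Write $T=T_{\Theta'}$ and consider matrices $Y$ with $n$ columns. Those with $\nu(Y^\top T^\top MTY)\geqslant k+1$ form an open set, which is non-empty because $n\geqslant k+1$. Those with $ETY$ non-singular form a dense set, because $ET$ has rank $n$. Take $Y$ in both sets and define $Z$ by
\[
\begin{bmatrix}I\\Z\end{bmatrix}=TY(ETY)^{-1}.
\]
Then $N[Z]=0$ and $\nu(M[Z])\geqslant k+1$, so (Z1) fails.

Finally, if $N_{22}\neq0$, then (Z1) and (Z2) are equivalent for all $k<n$, which is \eqref{eq:formula}.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:mfl}}
For $k=0$, (Z1) is (M2), and (Z2) is (NS2) by Proposition~\ref{prop:iota}. Outside the exceptional case, the equivalence thus follows from Theorem~\ref{thm:matrix} and Lemma~\ref{lem:nsfl}. If $N$ is indefinite, then $\omega\geqslant1$, so (Z2) is (NS1).

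In the exceptional case, the forms \eqref{eq:normal} and \eqref{eq:counter} are $2x_1y_1$ and $-y_1^2$. They satisfy (M2) but not (NS1). They also satisfy $\ker N\subset\ker M$, and hence (NS3).\hfill\qed

\subsection{Proof of Corollary~\ref{cor:proj}}
{\bf Necessity:} Let $X$ be an orthogonal solution, let $P\succcurlyeq0$ be the left-hand side of \eqref{eq:proj}, and put $H_\pm=\alpha^{1/2}XV\pm\alpha^{-1/2}U$. Then
\[
Q+R_\alpha=P+H_-^\top H_-,\qquad Q-R_\alpha=P-H_+^\top H_+ .
\]
Since $\rank H_+\leqslant m$, this gives \eqref{eq:projcond}.

{\bf Sufficiency:} Let $\varepsilon>0$, $Q_\varepsilon=Q+\varepsilon I$ and
\[
M=-\begin{bmatrix}Q_\varepsilon&U^\top\\U&0\end{bmatrix},\qquad
N=\begin{bmatrix}-V^\top V&0\\0&I\end{bmatrix}.
\]
The solutions of $N[Z]=0$ are the matrices $Z=XV$ with $X$ orthogonal. We show that $\kappa\geqslant n$ and $\omega=n$.

For $\alpha>0$, Schur complements and \eqref{eq:projcond} give
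\begin{align*}
\nu(M+\alpha N)&=\nu(-Q_\varepsilon-R_\alpha)=n,\\
\nu(M-\alpha N)&=m+\nu(-Q_\varepsilon+R_\alpha)\geqslant n .
\end{align*}
For the multiplier zero, choose $\beta>0$ with $\beta V^\top V\prec\varepsilon I$. Then
\[
M[U/(2\beta)]=-Q_\varepsilon-\beta^{-1}U^\top U\prec-Q-R_\beta\preccurlyeq0,
\]
so $\nu(M)\geqslant n$. Hence $\kappa\geqslant n$.

Letting $\alpha\to\infty$ in \eqref{eq:projcond} shows that $Q$ is positive semidefinite on $\ker V$. Thus $M$ is negative definite on $\ker N=\ker V\times\{0\}$. Since $\nu(N)=\rank V\leqslant m=\nu(-N)$, we obtain $\omega=n$.

By \eqref{eq:formula}, some orthogonal $X$ satisfies $M[XV]\prec0$, which implies \eqref{eq:proj} with $Q_\varepsilon$ in place of $Q$. Let $\varepsilon\to0$ and use compactness of the orthogonal group.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:S}}
If $M-\alpha N\succcurlyeq0$ with $\alpha\geqslant0$, then $M[Z]\succcurlyeq\alpha N[Z]$, which proves one direction.

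For the other, let $M'=M\oplus0$ and $N'=N\oplus(-I_n)$, and stack $Z$ and $Y\in\mathbb{R}^{n\times n}$ into one unknown. The equation for $N'$ reads $N[Z]=Y^\top Y$. It is solvable, and $N'_{22}\ne0$. By assumption, $M[Z]\succcurlyeq0$ at all of its solutions, so \eqref{eq:formula} gives $\min\{\kappa(M',N'),\omega(M',N')\}=0$. Since $N$ has a positive eigenvalue, $N'$ is indefinite and $\omega(M',N')\geqslant1$. Hence
\[
M'-\alpha N'=(M-\alpha N)\oplus\alpha I_n\succcurlyeq0
\]
for some $\alpha\in\mathbb{R}$, and the second block forces $\alpha\geqslant0$.\hfill\qed

\end{document}
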